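# When Cooperation Replaces Probing: Self-Excitation and Logarithmic Regret in Homogeneous Distributed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system under fixed state feedback cannot be identified from its own trajectory, so learning controllers usually add a probing signal. This paper asks whether probing is still needed for identical agents whose cost penalizes disagreement along a graph and whose feedback is confined to that graph. Let each agent have $n$ states and $m$ inputs, with $n\ge 2m-1$. We prove that, on any graph with an edge and for almost every choice of agent and cost matrices, every locally optimal gain is *self-exciting*: its closed loop determines both system matrices. If the node and edge costs are general quadratic forms in states and inputs, then $n\ge m$ suffices, and this is necessary on complete graphs. For almost every instance in these ranges, we obtain expected regret $O(\log T)$ against the best structured static gain, with an instance-dependent constant. The algorithm assumes Gaussian process noise, a gain that stabilizes one agent, and a supervisor that solves the known-model problem exactly. It uses no probing signal and no auxiliary feedback links, and it records at most $m+1$ agents at a time. For an isolated agent, the minimax regret is of order $\sqrt T$.

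**Index Terms.** Structured control, persistence of excitation, adaptive LQR, networked control systems.

## I. Introduction

Learning a regulator during operation involves a conflict. Under the feedback $u=Kx$, the data reveal $A+BK$ and nothing more, and this is not enough to decide whether $K$ is optimal. The input must therefore be perturbed. For a single system with unknown $(A,B)$, the resulting regret is of order $\sqrt T$ over $T$ steps [2], [3].

Alemzadeh, Talebi and Mesbahi [1] study this learning problem for identical agents coupled through a Laplacian cost. Their algorithm, D2SPI, temporarily completes a small subgraph to a clique and injects random probing there. It learns an individual gain and a cooperative gain, from which it assembles a stabilizing, generally suboptimal, controller for the network.

The cooperative gain suggests a question. It feeds the disturbances of each agent into the inputs of its neighbors, and all agents share the same unknown matrices. *Does optimal cooperation already supply the excitation that the probing signal is meant to provide?*

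We show that it does for almost every instance with $n\ge2m-1$, on every graph with an edge. This range contains all single-input agents and the dimensions $(n,m)=(5,3)$ of the randomized experiments in [1]. The proof applies to all local minimizers of the nonconvex synthesis problem, although no formula for them is available. We then show that, given process noise and a known-model solver, the best structured gain can be learned with logarithmic regret. For the cost used in [1], self-excitation is impossible when $n<m$. In the remaining range $m\le n<2m-1$, we prove it for complete graphs and for weak coupling under rank conditions, and leave the general case open.

Section II formulates the problem and reviews earlier work. Section III gives the algorithm and Section IV the results. Section V works through an example and Section VI concludes. Proofs are in the appendices.

**Notation.** The graph $\mathcal G$ is undirected, with $N$ nodes, Laplacian $\mathcal L$ and **at least one edge**. It need not be connected. Hats denote quantities stacked over the agents. The space $\mathcal U_{a,b}$ consists of the $N\times N$ block matrices, with blocks of size $a\times b$, whose $(i,j)$ block vanishes unless $i=j$ or $\{i,j\}$ is an edge. We write $\mathcal U=\mathcal U_{m,n}$. "Almost every" refers to Lebesgue measure, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Constants $C$ and $C_p$ may depend on the instance, including $\mathcal G$, but not on time.

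## II. Problem Setup

The agents obey
$$
x_{i,t+1}=Ax_{i,t}+Bu_{i,t}+w_{i,t}=\theta z_{i,t}+w_{i,t},\tag{1}
$$
where $\theta=[A\ B]$ is an unknown controllable pair and $z_i=(x_i,u_i)\in\mathbb R^{n+m}$. The disturbances are independent $\mathcal N(0,I_n)$ vectors, and $\hat x_1$ is fixed. The known stage cost is
$$
g(\hat x,\hat u)=\sum_i z_i^\top W_1z_i+\sum_{\text{edges }\{i,j\}}(z_i-z_j)^\top W_2(z_i-z_j),\tag{2}
$$
with $W_1\succ0$ and $W_2\succeq0$. We call it *standard* if $W_1=\operatorname{diag}(Q_1,R)$ and $W_2=\operatorname{diag}(Q_2,0)$. This is the cost in [1].

A gain $\mathbf K$ is stabilizing if $\mathbf A_{\mathbf K}=I\otimes A+(I\otimes B)\mathbf K$ is Schur stable. In that case let $\mathbb E_{\mathbf K}$ denote expectation in the stationary regime, where $\hat u=\mathbf K\hat x$ and $\hat x$ has covariance $\Sigma_{\mathbf K}=\mathbf A_{\mathbf K}\Sigma_{\mathbf K}\mathbf A_{\mathbf K}^\top+I$. The structured synthesis problem is
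$$
J^*=\min\{J(\mathbf K):\mathbf K\in\mathcal U\text{ stabilizing}\},\qquad J(\mathbf K)=\mathbb E_{\mathbf K}\,g.\tag{3}
$$
The minimum is attained (Appendix A). The model in [1] is noise-free, but the trace of its cost matrix, used there to measure suboptimality, equals $J$. *Stationary*, *locally optimal* and *optimal* gains always refer to (3). The regret of a learning policy is
$$
\mathcal R_T=\mathbb E\sum_{t=1}^Tg(\hat x_t,\hat u_t)-TJ^*.
$$

Under $\hat u=\mathbf K\hat x$, write $z_i=Z_i(\mathbf K)\hat x$. For a set $\mathcal D$ of agents put
$$
\Gamma_{\mathcal D}(\mathbf K)=\sum_{i\in\mathcal D}Z_i(\mathbf K)Z_i(\mathbf K)^\top,
$$
and omit the subscript when $\mathcal D$ contains all agents.

**Definition 1.** A *hidden direction* of $\mathbf K$ is a nonzero $\xi\in\mathbb R^{n+m}$ with $\xi^\top Z_i(\mathbf K)=0$ for all $i$. The gain is *self-exciting* if it has no hidden direction, that is, if $\Gamma(\mathbf K)\succ0$.

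Two models $\theta,\theta'$ give the same closed loop under $\mathbf K$ exactly when $(\theta-\theta')\Gamma(\mathbf K)=0$. Self-excitation therefore means that the closed loop determines $(A,B)$.

Three difficulties arise in proving that the solutions of (3) have this property.

1. Most gains may be self-exciting while the optimal ones are not. If $W_2=0$, the optimal gain has the form $I\otimes K$ and always has a hidden direction.
2. The problem is nonconvex, and its minimizers can lie on different branches. A property verified on one branch need not hold on another.
3. Homogeneity leaves only $O((n+m)^2)$ parameters to perturb, while the dimension of $\mathcal U$ grows with the graph. We cannot tilt the objective in an arbitrary direction.

### A. Structures in the Problem and Our Approach

We use three elementary observations.

- A hidden direction $\xi=(\xi_x,v)$ has a nonzero input part $v$.
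- If an off-diagonal block $[\mathbf K]_{ij}$ has full row rank, then $\mathbf K$ is self-exciting, because a hidden direction would satisfy $v^\top[\mathbf K]_{ij}=0$.
- If $\mathbf K$ is self-exciting, then $\Gamma_{\mathcal D}(\mathbf K)\succ0$ for some $\mathcal D$ with $|\mathcal D|\le m+1$. Indeed, one agent gives rank at least $n$, and we can add agents that raise the rank until it is $n+m$.

The main argument has three steps.

1. If hidden directions occur on a set of costs of positive measure, then a minimizer and its hidden directions vary smoothly over an open set of costs.
2. The stationary disagreement is the same at consecutive times. This identity converts certain changes of $Q_2$ into rewards for using the hidden input cooperatively.
3. The minimizer can keep its hidden direction under such a reward only if the rewarded signal is already a fixed linear combination of each agent's own state and input. There is room for $m-1$ such signals, and we construct at least $n-m+1$.

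### B. Related Literature

Known-model synthesis for identical decoupled agents was developed by Borrelli and Keviczky [4], and [1] gives a data-driven counterpart. The closed-loop identification obstacle in adaptive LQR is classical [2]. Its regret consequences are established in [3], [5].

Polylogarithmic regret is possible when $A$ or $B$ is known, subject to a rank condition in the former case [6], [7]. It is also possible under other side information [8] and for certain singular input penalties [9].

The closest works are the following two. Lee, Rantzer and Matni [10] obtain $O(\log^2T)$ regret for linearly parametrized models, *assuming* that the initial and optimal gains are exciting. Liu [11] separates bounded, logarithmic and square-root local minimax regimes for structured model classes. A homogeneous network is such a model class, but both works concern unconstrained LQR gains. On a complete graph, our addition to them is an explicit proof of excitation. On other graphs, the optimal gain in (3) is generally not given by a Riccati equation, and their results do not apply. Our regret argument follows the doubling and certainty-equivalence scheme of [6], [10], with a safeguard that each agent applies locally.

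For networks, Thompson sampling gives $\tilde O(\sqrt T)$ regret with centralized feedback [12], [13]. A square-root rate is also known for partially nested information structures [14]. These models allow dynamic coupling, which (1) does not. We know of no earlier logarithmic bound against the optimum of (3) on general graphs.

Several ideas are borrowed. Identifiability through several different regulators goes back to Söderström, Ljung and Gustavsson [15], and task diversity replaces exploration in [16]. Shifting a cost by the increment of a storage function is classical [17]. Smooth selections are a standard tool for generic semialgebraic optimization, for instance in [18], where arbitrary linear tilts are available.

## III. Main Algorithm

**Assumption 1.** We have $m\le n$, and a gain $K_{\rm in}$ with $A+BK_{\rm in}$ Schur stable is known.

An initial stabilizing gain is also required in [1]. We make no assumption on an external excitation signal.

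A *design rule* is a Borel map $\mathsf K$ from controllable models to $\mathcal U$. The *optimal rule* returns the lexicographically first minimizer of (3) for the given model. Fix an edge $\{i_0,j_0\}$ and define the default gain
$$
\mathbf K_\circ=I\otimes K_{\rm in}+e_{i_0}e_{j_0}^\top\otimes[I_m\ \ 0].
$$
It is self-exciting. It is also stabilizing, because its closed loop is block triangular. This use of one-way information flow comes from [1]. Let $\operatorname{sat}_\rho$ be the projection onto the Euclidean ball of radius $\rho$.

> **Algorithm 1: Structured learning without probing**
>
> Set $\mathbf K^{(1)}=\mathbf K_\circ$ and $t_k=2^k-1$. Epoch $k=1,2,\dots$ consists of the times $t_k\le t<t_{k+1}$. In epoch $k$:
>
> 1. Set $\rho_k=2^{\bar k/8}$, where $\bar k$ is the largest power of two not exceeding $k$.
> 2. Choose a set $\mathcal D_k$ of $\min\{N,m+1\}$ agents that maximizes $\lambda_{\min}\Gamma_{\mathcal D_k}(\mathbf K^{(k)})$.
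> 3. Every agent applies
> $$u_{i,t}=K_{\rm in}x_{i,t}+\operatorname{sat}_{\rho_k}\big([\mathbf K^{(k)}\hat x_t]_i-K_{\rm in}x_{i,t}\big).$$
> 4. Summing over $i\in\mathcal D_k$ and the first half of the epoch, compute
> $$V_k=\sum z_{i,t}z_{i,t}^\top,\qquad\theta_k=\Big(\sum x_{i,t+1}z_{i,t}^\top\Big)V_k^\dagger.$$
> 5. If $V_k\succeq2^{3k/4}I$ and $\theta_k$ is controllable, set $\mathbf K^{(k+1)}=\mathsf K(\theta_k)$. Otherwise set $\mathbf K^{(k+1)}=\mathbf K_\circ$.

*1) Information exchange.* Step 3 uses only the states of an agent and its neighbors. Once per epoch, a supervisor collects the sums in Step 4 and distributes the next gain. The second half of the epoch is available for this exchange.

*2) The safeguard.* Saturation limits the effect of a poor estimate. Its level occasionally jumps by an increasingly large factor, which lets the network leave saturation without a coordinated reset.

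**Remark 1.** Unlike D2SPI, the algorithm estimates the agent model. It calls the design rule $O(\log T)$ times. We do not claim that the optimal rule is efficiently computable on general graphs. Theorem 2 also covers rules that return only a stationary gain.

## IV. Excitation and Regret Analyses

We begin with three cases that have no exceptional set.

**Proposition 1.** *Let the cost be standard and let $A$ be invertible.*

*(a) If $m=1$ and $Q_2\ne0$, every stationary gain is self-exciting.*

*(b) If $\operatorname{rank}B=m$, $Q_2\succ0$ and $\mathcal G$ is complete, the optimal gain is self-exciting.*

*(c) If $\operatorname{rank}B=m$ and $Q_2=\varepsilon\bar Q_2$ with $\bar Q_2\succ0$, the optimal gain is self-exciting for all sufficiently small $\varepsilon>0$.*

*In (b) and (c), the optimal gain is unique and depends smoothly on the model near $\theta$, and its blocks on the edges have full row rank.*

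Part (b) applies to the cooperative gain $L^*$ that D2SPI learns on its clique. Beyond these cases we have no description of the minimizers. The main theorem does not need one.

**Theorem 1.** *Let $\mathcal G$ be any graph with an edge.*

*(a) Suppose $n\ge2m-1$. For almost every $(A,B,Q_1,Q_2,R)$ with $Q_1,Q_2,R\succ0$, every locally optimal gain for the standard cost is self-exciting.*

*(b) Suppose $n\ge m$. For every controllable $(A,B)$ and almost every $W_1,W_2\succ0$, every locally optimal gain for the cost (2) is self-exciting.*

Some restriction on the dimensions is necessary, and the one in (b) is the weakest that works for all graphs.

**Proposition 2.** *Suppose $m>n$. For a standard cost, no stationary gain is self-exciting. On a complete graph, the optimal gain is not self-exciting for any cost (2).*

We next turn self-excitation into a learning guarantee.

**Theorem 2.** *Let Assumption 1 hold. Suppose that $\mathsf K(\theta)$ is stabilizing, stationary and self-exciting, and that $\|\mathsf K(\theta')-\mathsf K(\theta)\|\le C\|\theta'-\theta\|$ for $\theta'$ near $\theta$. Then Algorithm 1 satisfies*
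$$
\mathbb E\sum_{t=1}^Tg(\hat x_t,\hat u_t)-TJ(\mathsf K(\theta))\le C\log T\qquad(T\ge2).
$$
*Almost surely, $\theta_k\to\theta$, and for all large $k$ the input throughout epoch $k+1$ is exactly $\mathsf K(\theta_k)\hat x_t$.*

**Corollary 1.** *Under Assumption 1, Algorithm 1 with the optimal rule has $\mathcal R_T\le C\log T$ for $T\ge2$ in each of the following cases:*

1. *almost every instance with a standard cost and $n\ge2m-1$;*
2. *almost every instance with a cost (2) and $n\ge m$;*
3. *every instance covered by Proposition 1(b) or 1(c).*

**Remark 2.** The benchmark is the best static gain in $\mathcal U$, as in [1]. The constant $C$ is not claimed to be uniform in $N$ or in the coupling strength. We prove no regret lower bound under the sparsity constraint.

## V. An Illustrative Example

Take scalar integrators, $A=B=R=1$, with $Q_1=1/2$. An isolated agent has optimal gain $-1/2$ and cost $1$. Suppose it believes that $(A,B)=(22/27,\,7/27)$. The optimal gain for that model is $-1/4$, and the predicted closed loop is $3/4$. The true closed loop is also $3/4$. The data never contradict the wrong model, and the agent pays $9/7$ per step indefinitely.

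Now join two such agents by an edge with $Q_2=5/12$. The average and difference modes have state weights $1/2$ and $4/3$, with optimal gains $-1/2$ and $-2/3$. Hence
$$
u_1=-\tfrac7{12}x_1+\tfrac1{12}x_2,\qquad u_2=\tfrac1{12}x_1-\tfrac7{12}x_2.
$$
The two modes reveal $A-B/2$ and $A-2B/3$, which determine $A$ and $B$. Moreover, by Proposition 1, every model with $AB\ne0$ has a self-exciting optimal gain. Such a model predicts the closed loop it produces only if it is the true model.

## VI. Concluding Remarks

For almost every instance in the stated dimension ranges, a disagreement penalty makes optimal structured feedback informative enough to identify the shared dynamics. One edge suffices, and logarithmic regret follows without probing.

Two questions remain. The first is whether Theorem 1(a) holds on every graph when $m\le n<2m-1$. The second is how the regret constant scales with the size of the network.

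## Appendix A. Analysis and Proofs

### A. Underlying Facts

**Lemma 1.** *The following standard facts hold.*

1. *([19]) A set defined from semialgebraic sets by a first-order formula is semialgebraic. A semialgebraic set with empty interior is null. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is $C^1$ outside a relatively closed null set.*
2. *([20]) For a standard cost, the gradient of $J$ over all stabilizing gains is*
$$2\big[(I\otimes R)\mathbf K+(I\otimes B)^\top\mathbf P\mathbf A_{\mathbf K}\big]\Sigma_{\mathbf K},$$
*where $\mathbf P=\mathbf A_{\mathbf K}^\top\mathbf P\mathbf A_{\mathbf K}+I\otimes Q_1+\mathcal L\otimes Q_2+\mathbf K^\top(I\otimes R)\mathbf K$.*
3. *(Burkholder's inequality [21], combined with Minkowski's) Martingale differences $d_t$ satisfy $\|\sum_td_t\|_p\le C_p(\sum_t\|d_t\|_p^2)^{1/2}$ for $p\ge2$.*

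We also need a compactness property. Since $\Sigma_{\mathbf K}\succeq I$,
$$
J(\mathbf K)\ge\lambda_{\min}(W_1)\big(\operatorname{Tr}\Sigma_{\mathbf K}+\|\mathbf K\|_F^2\big).\tag{4}
$$
Take a convergent sequence of instances and gains with bounded costs. By (4), a subsequence of the pairs $(\mathbf K,\Sigma_{\mathbf K})$ converges. The limit solves the Lyapunov equation with a positive definite covariance, so the limit gain is stabilizing, and the costs converge.

Problem (3) is feasible by controllability. Its minimizers therefore form a nonempty compact set. Moreover, as instances converge, their minimizers accumulate only at minimizers of the limit instance.

### B. Technical Observations and Main Proofs

Fix $\theta$. For any quadratic form $f$ in $(\hat x,\hat u)$, put $\phi_f(\mathbf K)=\mathbb E_{\mathbf K}f$. This function is rational in $\mathbf K$ and linear in $f$. In the next lemma and in the proof of Theorem 1, derivatives in $\mathbf K$ are taken within $\mathcal U$.

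**Lemma 2.** *Let $\mathcal V$ be a linear space of quadratic forms. Let $g\mapsto\mathbf K(g)$ be a $C^1$ selection of local minimizers of $\phi_g$ on an open subset of $\mathcal V$. At a point $g$, let $\dot{\mathbf K}$ be its derivative in a direction $f\in\mathcal V$. If $D\phi_f[\dot{\mathbf K}]=0$ at $\mathbf K(g)$, then $D\phi_f=0$ there.*

*Proof.* Let $H\succeq0$ be the Hessian of $\phi_g$ at $\mathbf K(g)$. Differentiating the stationarity condition gives $H\dot{\mathbf K}+\nabla\phi_f=0$. The hypothesis then gives $\langle\dot{\mathbf K},H\dot{\mathbf K}\rangle=0$. Since $H\succeq0$, we have $H\dot{\mathbf K}=0$, and so $\nabla\phi_f=0$. $\square$

Call a sequence of events indexed by $k$ *rare* if its probabilities are $O(2^{-qk})$ for every $q>0$. The next lemma is proved in Appendix B.

**Lemma 3.** *Under the hypotheses of Theorem 2, for every sufficiently small $\delta>0$ there is $\kappa>0$ such that:*

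1. *$\sup_t\|(\hat x_t,\hat u_t)\|_p<\infty$ for every finite $p$;*
2. *saturation during epoch $k$ is rare;*
3. *the event $\mathcal E_k=\{V_k\succeq\kappa2^kI,\ \|\theta_k-\theta\|\le\delta\}$ has a rare complement, and $\mathbb E[\mathbf 1_{\mathcal E_k}\|\theta_k-\theta\|^2]\le C2^{-k}$.*

#### 1) Proof of Proposition 1

Consider a stabilizing gain $I\otimes K$. Put $A_K=A+BK$ and define
$$
P=A_K^\top PA_K+Q_1+K^\top RK,\qquad Y=A_K^\top YA_K+Q_2,\qquad\Sigma=A_K\Sigma A_K^\top+I.
$$
By Lemma 1, the gradient at this gain is
$$
2I\otimes(RK+B^\top PA_K)\Sigma+2\mathcal L\otimes B^\top YA_K\Sigma,\tag{5}
$$
which lies in $\mathcal U$.

*(a)* When $m=1$, a gain with a hidden direction has the form $I\otimes K$. If it is stationary, (5) vanishes. Since $I$ and $\mathcal L$ are linearly independent,
$$
RK+B^\top PA_K=0,\qquad B^\top YA_K=0.
$$
The first equation gives
$$
A=(I+BR^{-1}B^\top P)A_K,\tag{6}
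$$
so $A_K$ is invertible. The second then gives $B^\top YB=0$, and hence $Q_2A_K^tB=0$ for all $t\ge0$. Controllability forces $Q_2=0$, a contradiction.

*(b)* Let $K_\lambda,P_\lambda$ be the LQR gain and Riccati solution of one agent with state weight $Q_1+\lambda Q_2$. Put $S_\lambda=R+B^\top P_\lambda B$ and $A_0=A+BK_0$. By (6), $A_0$ is invertible.

On a complete graph, (3) is an unconstrained LQR problem, so its solution is unique and smooth in $\theta$. Diagonalizing $\mathcal L$ shows that the solution is
$$
I\otimes K_N+\mathbb 1\mathbb 1^\top\otimes L^*,\qquad L^*=(K_0-K_N)/N.
$$
From $S_NK_N=-B^\top P_NA$ and $RK_0=-B^\top P_0A_0$ we obtain
$$
NS_NL^*=B^\top(P_N-P_0)A_0.
$$
Monotonicity of the optimal cost gives $P_N-P_0\succeq NQ_2\succ0$. Thus $L^*$ has rank $m$.

*(c)* At $\varepsilon=0$ the unique minimizer is $I\otimes K_0$. The Hessian there is $\Delta\mapsto2(I\otimes S_0)\Delta(I\otimes\Sigma)$, a bijection of $\mathcal U$. By the compactness property, all minimizers tend to $I\otimes K_0$ as $(\theta',\varepsilon)\to(\theta,0)$. The implicit function theorem shows that the minimizer is unique and smooth nearby. By (5), at $\theta$ it equals
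$$
I\otimes K_0-\varepsilon\,\mathcal L\otimes S_0^{-1}B^\top\bar YA_0+O(\varepsilon^2),\qquad\bar Y=A_0^\top\bar YA_0+\bar Q_2\succ0.
$$
Its blocks on the edges have rank $m$ for small $\varepsilon>0$. $\square$

#### 2) Proof of Theorem 1

Fix a controllable $\theta$. We treat two linear spaces $\mathcal V$ of costs (2).

- **Case I:** $W_1$ and $W_2$ are arbitrary symmetric matrices, and $n\ge m$.
- **Case II:** $W_1$ is an arbitrary symmetric matrix, $W_2=\operatorname{diag}(Q_2,0)$, $\operatorname{rank}B=m$, and $n\ge2m-1$.

We work in the open subset of $\mathcal V$ where $W_1\succ0$ and, respectively, $W_2\succ0$ or $Q_2\succ0$. Call a cost *bad* if some locally optimal gain has a hidden direction. This condition is semialgebraic, jointly in the model and the cost. We show that the bad costs form a null set in both cases.

*Step 1: a smooth family.* Suppose they do not. By Lemma 1, there is a $C^1$ selection $g\mapsto\mathbf K(g)$ of locally optimal gains with hidden directions on a nonempty open set. Shrink this set so that $\Gamma(\mathbf K(g))$ and $\theta\Gamma(\mathbf K(g))\theta^\top$ have constant ranks. Every vector in either kernel then extends locally to a $C^1$ family of kernel vectors. Fix a point of this set and let $\mathbf K$ be its gain.

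For $a\in\mathbb R^n$ and $\zeta\in\mathbb R^{n+m}$, write
$$
x[a]=(a^\top x_i)_{i=1}^N,\qquad z[\zeta]=(\zeta^\top z_i)_{i=1}^N.
$$
The forms $z[\xi]^\top z[\zeta]$ belong to $\mathcal V$ in both cases.

Let $\mathcal S$ be the space of signals $s=M\hat x$ with $M\in\mathcal U_{1,n}$, equipped with the inner product $\langle s,s'\rangle=\mathbb E_{\mathbf K}[s^\top s']$. It contains every $\mathcal Lx[a]$. After substituting $\hat u=\mathbf K\hat x$, it also contains the subspaces
$$
\mathcal X=\{x[a]:a\in\mathbb R^n\}\ \subseteq\ \mathcal T=\{z[\zeta]:\zeta\in\mathbb R^{n+m}\}.
$$
We have $\dim\mathcal X=n$. Since there is a hidden direction, $\dim\mathcal T\le n+m-1$.

Define $\mathcal H=\{a:\mathcal Lx[a]\in\mathcal T\}$. Because $\mathcal G$ has an edge, $\mathcal Lx[a]\in\mathcal X$ only if $a=0$. Therefore
$$
\dim\mathcal H\le\dim(\mathcal T/\mathcal X)\le m-1.\tag{7}
$$

*Step 2: perturbations along a hidden direction.* Let $\xi=(\xi_x,v)$ be hidden. For $\Delta\in\mathcal U$, put $\Delta_v=(I\otimes v^\top)\Delta\hat x$. Since $v\ne0$, these signals fill $\mathcal S$. Under the gain $\mathbf K+\Delta$ we have $z[\xi]=\Delta_v$. Hence, for any linear $\mathbb R^N$-valued function $s$ of $(\hat x,\hat u)$,
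$$
\mathbb E_{\mathbf K+\Delta}\big[z[\xi]^\top s\big]=\mathbb E_{\mathbf K}[\Delta_v^\top s]+O(\|\Delta\|^2).\tag{8}
$$

Now suppose that $f\in\mathcal V$ and $s\in\mathcal S$ satisfy
$$
D\phi_f[\Delta]=\langle\Delta_v,s\rangle\quad\text{for all }\Delta\in\mathcal U.\tag{9}
$$
Extend $\xi$ to a $C^1$ family of hidden directions, and let dots denote derivatives in the direction $f$. Differentiating $\xi(g)^\top Z_i(\mathbf K(g))=0$ gives $\dot{\mathbf K}_v=-z[\dot\xi]$. Thus $D\phi_f[\dot{\mathbf K}]=-\langle z[\dot\xi],s\rangle$. If this is zero, Lemma 2 and (9) make $s$ orthogonal to all of $\mathcal S$. We have proved
$$
s\perp z[\dot\xi]\ \Longrightarrow\ s=0.\tag{10}
$$

It follows that **every $s$ satisfying (9) lies in $\mathcal T$**. Indeed, let $z[\zeta]$ be its orthogonal projection onto $\mathcal T$. By (8), the form $f-z[\xi]^\top z[\zeta]$ satisfies (9) with the signal $s-z[\zeta]$. This signal is orthogonal to $\mathcal T$, so it vanishes by (10).

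*Step 3: Case I.* For every $a\in\mathbb R^n$, the form $f=z[\xi]^\top\mathcal Lx[a]$ belongs to $\mathcal V$. By (8), it satisfies (9) with $s=\mathcal Lx[a]$. Hence $\mathcal H=\mathbb R^n$, which contradicts (7). This proves (b).

*Step 4: Case II.* The form used in Step 3 is no longer available. Define
$$
\mathcal C=\{c\in\mathbb R^n:z[\theta^\top c]\in\mathcal X\}.
$$
This is the kernel of a linear map into $\mathcal T/\mathcal X$, so $\dim\mathcal C\ge n-m+1$. Define a linear map $h:\mathcal C\to\mathbb R^n$ by $z[\theta^\top c]=x[h(c)]$ in $\mathcal S$. We claim that $h(\mathcal C)\subseteq\mathcal H$ and that $h$ is injective.

For the inclusion, take $c\in\mathcal C$ with $B^\top c\ne0$, and put $a=h(c)$. Then $\xi=\theta^\top c-(a,0)$ is hidden. Consider
$$
f=\tfrac12x[c]^\top\mathcal Lx[c]-\tfrac12x[a]^\top\mathcal Lx[a].
$$
This form belongs to $\mathcal V$, since it changes $Q_2$ by $(cc^\top-aa^\top)/2$. Under any stabilizing gain $\mathbf K'$, stationarity of (1) gives
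$$
\mathbb E_{\mathbf K'}\big[x[c]^\top\mathcal Lx[c]\big]=\mathbb E_{\mathbf K'}\big[z[\theta^\top c]^\top\mathcal Lz[\theta^\top c]\big]+|c|^2\operatorname{Tr}\mathcal L.
$$
The identity $z[\theta^\top c]=x[a]+z[\xi]$ holds for all $(\hat x,\hat u)$. Substituting it yields
$$
\phi_f(\mathbf K')=\mathbb E_{\mathbf K'}\big[z[\xi]^\top\mathcal Lx[a]\big]+\tfrac12\mathbb E_{\mathbf K'}\big[z[\xi]^\top\mathcal Lz[\xi]\big]+\tfrac12|c|^2\operatorname{Tr}\mathcal L.
$$
The middle term is $O(\|\mathbf K'-\mathbf K\|^2)$. By (8), condition (9) holds with $s=\mathcal Lx[a]$, so $a\in\mathcal H$.

Vectors $c\in\mathcal C$ with $B^\top c\ne0$ exist. Given any hidden $(\xi_x,v)$, solve $B^\top c=v$; then $z[\theta^\top c]=x[A^\top c-\xi_x]$ in $\mathcal S$. Such vectors form the complement of a proper subspace of $\mathcal C$, so they span $\mathcal C$. This proves $h(\mathcal C)\subseteq\mathcal H$.

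For injectivity, suppose $h(c)=0$ with $c\ne0$. Controllability gives $\operatorname{rank}\theta=n$, so $\xi=\theta^\top c$ is nonzero and hidden. The vector $c$ lies in the kernel of $\theta\Gamma(\mathbf K)\theta^\top$. By Step 1, $\xi$ has an extension of the form $\xi(g)=\theta^\top c(g)$. Hence, for every direction $f$, the signal $z[\dot\xi]$ lies in
$$
\mathcal Y=\{z[\theta^\top c']:c'\in\mathbb R^n\}.
$$
Since $z[\theta^\top c]=0$, we have $\dim\mathcal Y\le n-1$. Choose $b\ne0$ with $x[b]\perp\mathcal Y$. The form $z[\xi]^\top x[b]$ satisfies (9) with $s=x[b]$. Then (10) gives $x[b]=0$, a contradiction.

The two claims and (7) give $n-m+1\le m-1$, contrary to $n\ge2m-1$. So the bad costs are null in Case II.

*Step 5: standard costs.* Almost every pair $(A,B)$ is controllable with $\operatorname{rank}B=m$. By Fubini's theorem, the bad tuples $(A,B,W_1,Q_2)$ of Case II form a null set.

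For $F\in\mathbb R^{m\times n}$, substitute $u_i=Fx_i+u_i'$ in a standard instance. This replaces $A$ by $A+BF$, leaves $B$ and $Q_2$ unchanged, and gives
$$
W_1=\begin{bmatrix}Q_1+F^\top RF&F^\top R\\RF&R\end{bmatrix}.
$$
The map $(A,B,Q_1,Q_2,R,F)\mapsto(A+BF,B,W_1,Q_2)$ is a diffeomorphism onto the tuples with $W_1,Q_2\succ0$. Gains correspond through $\mathbf K\mapsto\mathbf K-I\otimes F$. This correspondence preserves membership in $\mathcal U$, local optimality and self-excitation.

The product of the set of bad standard instances with $\mathbb R^{m\times n}$ is therefore null. This proves (a). $\square$

#### 3) Proof of Proposition 2

For a standard cost, choose $y\ne0$ with $By=0$. The direction $\Delta=(I\otimes yy^\top R)\mathbf K$ lies in $\mathcal U$ and does not change the closed loop. The derivative of $J$ along it is $2\sum_i\mathbb E_{\mathbf K}(y^\top Ru_i)^2$. At a stationary gain this is zero, so $(0,Ry)$ is hidden.

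On a complete graph, the optimal gain is unique and hence invariant under permutations of the agents. It has identical diagonal blocks $K$ and identical off-diagonal blocks $L$. Since $m>n$, some $v\ne0$ has $v^\top L=0$. Then $(-K^\top v,v)$ is hidden. $\square$

#### 4) Proof of Theorem 2

Put $\mathbf K^*=\mathsf K(\theta)$. Choose $\delta$ so small that Lemma 3 applies and that all models within $\delta$ of $\theta$ are controllable and are mapped into a compact set of stabilizing gains. By stationarity and the Lipschitz hypothesis, we may also assume
$$
J(\mathsf K(\theta'))\le J(\mathbf K^*)+C\|\theta'-\theta\|^2\quad\text{for }\|\theta'-\theta\|\le\delta.\tag{11}
$$
Here $J$ is evaluated on the true system.

Let $k$ be large. The event $\mathcal E_k$ is determined by time $t_{k+1}$, and on it $\mathbf K^{(k+1)}=\mathsf K(\theta_k)$. For $t$ in epoch $k+1$, define $\tilde g_t$ as follows. On $\mathcal E_k$, it is the stage cost obtained by running this gain without saturation from $\hat x_{t_{k+1}}$, with the same disturbances. Off $\mathcal E_k$, it is zero.

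By Lemma 3, $\tilde g_t$ and the actual stage cost have bounded second moments and agree outside a rare event. Their expectations therefore differ by $O(2^{-k})$.

Conditionally on the past at $t_{k+1}$, the unsaturated state has an exponentially decaying mean, and its covariance is at most the stationary one. Summing over the first $\tau\le2^{k+1}$ steps of the epoch, and using (11) and Lemma 3, gives
$$
\begin{aligned}
\mathbb E\sum\tilde g_t&\le C\,\mathbb E|\hat x_{t_{k+1}}|^2+\tau\,\mathbb E\big[\mathbf 1_{\mathcal E_k}J(\mathsf K(\theta_k))\big]\\
&\le C+\tau J(\mathbf K^*)+C\tau2^{-k}.
\end{aligned}
$$
Each late epoch, whole or partial, thus contributes at most $C$ to the regret. The finitely many early epochs have finite expected cost. There are $O(\log T)$ epochs up to time $T$, which proves the bound.

The almost sure statements follow from Lemma 3, the Borel–Cantelli lemma, and $\sum_k\mathbb E[\mathbf 1_{\mathcal E_k}\|\theta_k-\theta\|^2]<\infty$. $\square$

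#### 5) Proof of Corollary 1

The lexicographically first minimizer is a semialgebraic function of the model and the weights. By Lemma 1, it is $C^1$ near almost every instance of either cost family. By Theorem 1 and Fubini's theorem, it is self-exciting for almost every instance in cases 1 and 2. Proposition 1 gives both properties in case 3. Theorem 2 applies with $J(\mathsf K(\theta))=J^*$. $\square$

## Appendix B. Proof of Lemma 3

Choose a closed ball in $\mathcal U$ around $\mathsf K(\theta)$ that contains only stabilizing, self-exciting gains. Let $\delta$ be small enough that all models within $\delta$ of $\theta$ are controllable and are mapped into this ball. Let $\mathcal B$ be the ball together with $\mathbf K_\circ$.

By compactness, there are $C_0\ge1$, $\gamma\in(0,1)$ and $\kappa>0$ such that, for all $\mathbf K\in\mathcal B$ and $t\ge0$,
$$
\|\mathbf A_{\mathbf K}^t\|\le C_0\gamma^{2t},\qquad\max_{|\mathcal D|\le m+1}\lambda_{\min}\Gamma_{\mathcal D}(\mathbf K)\ge4\kappa.\tag{12}
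$$
We may take the first bound to hold for $A+BK_{\rm in}$ as well. Put
$$
\omega_t=1+\sum_{s<t}\gamma^{t-s}|\hat w_s|.
$$
Every moment of $\omega_t$ is bounded uniformly in $t$.

*Step 1: accepted estimates are accurate.* Up to epoch $k$, each input differs from $K_{\rm in}x_i$ by at most $\rho_k$. Hence
$$
|\hat x_t|\le C(\rho_k+\omega_t)\quad(t\le t_{k+1}),\tag{13}
$$
and the same bound holds for $\hat u_t$ when $t<t_{k+1}$.

Let $M_k=\sum w_{i,t}z_{i,t}^\top$, with the same range of summation as $V_k$. When $V_k$ is invertible, $\theta_k-\theta=M_kV_k^{-1}$. The set $\mathcal D_k$ is fixed at the start of the epoch, so $M_k$ is a martingale sum. Since $\rho_k\le2^{k/8}$, Lemma 1 gives $\|M_k\|_p\le C_p2^{5k/8}$.

By Markov's inequality with arbitrarily large $p$, the event
$$
\{V_k\succeq2^{3k/4}I,\ \|\theta_k-\theta\|>\delta\}\tag{14}
$$
is rare. Consequently, $\{\mathbf K^{(k)}\notin\mathcal B\}$ is rare.

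*Step 2: saturation stops.* For $k\ge4$, put $\ell=\bar k/2$. Then $k/4<\ell\le k/2$ and $\rho_{\ell-1}=\rho_\ell^{1/2}$. Let $\Omega_k$ be the event that

- $\mathbf K^{(j)}\in\mathcal B$ for all $\ell\le j\le k$, and
- $|\hat w_s|\le k$ for all $s<t_{k+1}$.

Its complement is rare by Step 1 and the Gaussian tail bound. On $\Omega_k$, (13) gives $|\hat x_{t_\ell}|\le C(\rho_\ell^{1/2}+k)$.

Take $k$ so large that $C_0\gamma^{2^\ell}\le1$. Any interval $[s,t]\subseteq[t_\ell,t_{k+1}]$ consists of at most two partial epochs and some full epochs of length at least $2^\ell$. By (12), the unsaturated transition matrix over this interval has norm at most $C_0^2\gamma^{t-s}$ on $\Omega_k$. The unsaturated trajectory started at $t_\ell$ therefore satisfies
$$
|\hat x_t|\le C\gamma^{t-t_\ell}(\rho_\ell^{1/2}+k)+C\omega_t.\tag{15}
$$

On $\Omega_k$, the right side is $O(\rho_\ell^{1/2}+k)=o(\rho_\ell)$. The gains in $\mathcal B$ are bounded, and the saturation levels are at least $\rho_\ell$. For large $k$, this trajectory never reaches saturation, so it is the actual trajectory. This proves item 2.

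In epoch $k$ we have $t-t_\ell\ge2^{k-1}$. Thus (15) gives $|\hat x_t|+|\hat u_t|\le C\omega_t$ on $\Omega_k$. On the rare complement, use (13) and the Cauchy–Schwarz inequality. This proves item 1. In particular, $\mathbb E\|M_k\|^2\le C2^k$.

*Step 3: information grows linearly.* Write $\hat x_t=y_{t-1}+\hat w_{t-1}$, where $y_{t-1}$ is known at time $t-1$. Summing over the first half of epoch $k\ge2$ gives
$$
\sum\hat x_t\hat x_t^\top\succeq2^{k-1}I+\sum\big(\hat w_{t-1}\hat w_{t-1}^\top-I+y_{t-1}\hat w_{t-1}^\top+\hat w_{t-1}y_{t-1}^\top\big).
$$
The last sum is a martingale sum. By item 1 and Lemma 1, its $L^p$ norm is at most $C_p2^{k/2}$. Hence $\sum\hat x_t\hat x_t^\top\succeq2^{k-2}I$ outside a rare event.

When this bound and $\Omega_k$ both hold, there is no saturation. By (12) and the choice of $\mathcal D_k$,
$$
V_k=\sum_{i\in\mathcal D_k}Z_i(\mathbf K^{(k)})\Big(\sum\hat x_t\hat x_t^\top\Big)Z_i(\mathbf K^{(k)})^\top\succeq2^{k-2}\Gamma_{\mathcal D_k}(\mathbf K^{(k)})\succeq\kappa2^kI.
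$$
Together with (14), this shows that the complement of $\mathcal E_k$ is rare. Finally,
$$
\mathbb E\big[\mathbf 1_{\mathcal E_k}\|\theta_k-\theta\|^2\big]\le\kappa^{-2}4^{-k}\,\mathbb E\|M_k\|^2\le C2^{-k}.\qquad\square
$$

## References

[1] S. Alemzadeh, S. Talebi, and M. Mesbahi, "Data-driven structured policy iteration for homogeneous distributed systems," arXiv:2103.11572, 2021.

[2] J. W. Polderman, "On the necessity of identifying the true parameter in adaptive LQ control," *Systems & Control Letters*, 1986.

[3] M. Simchowitz and D. Foster, "Naive exploration is optimal for online LQR," in *Proc. ICML*, 2020.

[4] F. Borrelli and T. Keviczky, "Distributed LQR design for identical dynamically decoupled systems," *IEEE Trans. Automatic Control*, 2008.

[5] I. Ziemann and H. Sandberg, "Regret lower bounds for learning linear quadratic Gaussian systems," arXiv:2201.01680, 2022.

[6] A. Cassel, A. Cohen, and T. Koren, "Logarithmic regret for learning linear quadratic regulators efficiently," arXiv:2002.08095, 2020.

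[7] Y. Jedra and A. Proutiere, "Minimal expected regret in linear quadratic control," in *Proc. AISTATS*, 2022.

[8] M. K. S. Faradonbeh, A. Tewari, and G. Michailidis, "On adaptive linear-quadratic regulators," arXiv:1806.10749, 2018.

[9] L. Vignola, M. Zeilinger, and B. D. Lee, "Polylogarithmic regret via certainty equivalence in degenerate LQR," arXiv:2611.21927, 2026.

[10] B. D. Lee, A. Rantzer, and N. Matni, "Nonasymptotic regret analysis of adaptive linear quadratic control with model misspecification," arXiv:2401.00073.

[11] Z. Liu, "Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR," arXiv:2609.37063, 2026.

[12] M. Gagrani, S. Sudhakara, A. Mahajan, A. Nayyar, and Y. Ouyang, "Thompson sampling for linear quadratic mean-field teams," arXiv:2011.04686, 2020.

[13] S. Sudhakara, A. Mahajan, A. Nayyar, and Y. Ouyang, "Scalable regret for learning to control network-coupled subsystems with unknown dynamics," arXiv:2108.07970, 2021.

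[14] L. Ye, M. Chi, R. Liao, and V. Gupta, "Learning decentralized linear quadratic regulators with $\sqrt T$ regret," *SIAM J. Control and Optimization*, 2024.

[15] T. Söderström, L. Ljung, and I. Gustavsson, "Identifiability conditions for linear multivariable systems operating under feedback," *IEEE Trans. Automatic Control*, 1976.

[16] Z. Xu, Z. Xu, R. Jiang, P. Stone, and A. Tewari, "Sample efficient myopic exploration through multitask reinforcement learning with diverse tasks," in *Proc. ICLR*, 2024.

[17] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," *IEEE Trans. Automatic Control*, 1971.

[18] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM J. Optimization*, 2016.

[19] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[20] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proc. ICML*, 2018.

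[21] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.
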